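# Label Complexity versus Approximation Error for Convex Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a learner that is given a finite pool of points, may ask for the real-valued labels of some of them, and must return a hypothesis whose expected mean absolute error on the pool is within $\epsilon$ of the best in its class. We ask how the number of labels depends on the approximation error $\alpha$ of the class. For every convex class of $[0,1]$-valued functions and $\alpha\ge8\epsilon$, we show that the answer for the worst pool is the largest value of $(\gamma/\epsilon)^2\,\mathrm{fat}(\gamma)$ over scales $\gamma$ between $\epsilon$ and $\alpha$, up to logarithmic factors and constant changes of scale. Here $\mathrm{fat}$ is the fat-shattering function. For linear classes of dimension $d$ there are no logarithmic factors: $O(d/\epsilon^2)$ labels, chosen non-adaptively, give expected error at most $1+\epsilon$ times the optimum. This is best possible, and closes the $\log d$ gap in the known bounds for active $L_1$ regression. For linear classes and $L_p$ error with $1<p<2$, we obtain the optimal bound $O(d/\epsilon)$. The learners are not claimed to be computationally efficient.

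## 1 Introduction

Bartlett and Williamson [2] showed that a hypothesis class with small approximation error must have a large fat-shattering function, and therefore a large sample complexity. Their notion of sample complexity charges the learner for every target, including those that the class approximates badly. They asked what happens when only well-approximated targets are allowed, and what happens for $p$-norms.

We take up these questions for a learner that may choose which points are labelled. The only assumption on the labels is that some hypothesis has error at most $\alpha$. For convex classes, we find that $\alpha$ acts as a cutoff: up to logarithms, the number of labels is determined by the fat-shattering function at scales below $\alpha$.

No such statement holds for all classes. For $\{0,1\}$-valued classes of VC dimension $d$, there is a lower bound of order $d\alpha^2/\epsilon^2$ [3], but the label complexity also depends on a second parameter, the star number [7]. For real-valued convex classes, general bounds for recovery from chosen points are known in terms of widths and entropy numbers [9], but these treat targets that lie in the class.

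The closest earlier work concerns linear classes of dimension $d$, where one asks for error at most $1+\epsilon$ times the optimum.

- For $p=2$, Chen and Price [5] showed that $O(d/\epsilon)$ labels suffice.
- For $p=1$, Chen and Dereziński [4] and Parulekar, Parulekar and Price [16] placed the answer between $d/\epsilon^2$ and $(d\log d)/\epsilon^2$.
- For $1<p<2$, Musco, Musco, Woodruff and Yasuda [15] showed that it is $d/\epsilon$ up to logarithmic factors.

Recently, Reis and Rothvoss [17] and Dai and Kosov [6] proved that the $L_p$ norm on a *known* subspace can be approximated using $O(d)$ points, for $p=1$ and $1<p<2$ respectively. Applying this to the span of the class and the target would require all the labels, and we use it only to find a starting hypothesis. We remove the logarithmic factors for every $1\le p<2$.

The main step is to find a single sampling distribution that is good for every residual, however concentrated the residual may be. A fixed point argument reduces this to a random residual whose mean magnitude is dominated by the sampling density. We then suppose that hypotheses can overfit such residuals, and combine many of these hypotheses into one that overfits a *bounded* signal. This contradicts the usual Rademacher bound. For convex classes the combination is an average. For linear classes it is a sum with Cauchy-type weights, which treats all magnitudes of the residual at once. Such weights are a classical tool in $L_1$ (see, for example, [8]).

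Section 2 gives the definitions and the results that we quote. Section 3 contains the main theorems, and Section 4 applies them to Lipschitz classes. Section 5 lists open problems.

## 2 Definitions and Notation

We write $\log$ for the base two logarithm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_p$ and $c_p$ depend only on $p$.

Let $F$ be a nonempty class of real-valued functions on a set $X$. A **pool** is a sequence $(x_1,\dots,x_N)\in X^N$, with repetitions allowed. We identify $f\in F$ with the vector $(f(x_i))_i$. For $u\in\mathbb R^N$, put
$$Pu=\frac1N\sum_iu_i,\qquad \|u\|_p=(P|u|^p)^{1/p},\qquad \|u\|=\|u\|_1 .$$
The pool carries hidden labels $y\in\mathbb R^N$. The **error** of $f$ and the **approximation error** of $F$ are
$$\mathbf{er}(f)=\|f-y\|,\qquad \mathrm{opt}=\inf_{f\in F}\mathbf{er}(f).$$
We define $\mathbf{er}_p$ and $\mathrm{opt}_p$ in the same way using $\|\cdot\|_p$.

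A learner is a randomized procedure that knows $F$ and the pool, requests some labels, and outputs $\hat f\in F$. It is **non-adaptive** if its requests do not depend on the labels.

**Definition 1** *Let $F$ be a class of $[0,1]$-valued functions. The* **label complexity** *$m_F(\alpha,\epsilon)$ is the infimum of the numbers $m$ with the following property. For every pool there is a learner that, for all $y\in[0,1]^N$ with $\mathrm{opt}\le\alpha$, requests at most $m$ labels in expectation and satisfies $\mathbf E\,\mathbf{er}(\hat f)\le\mathrm{opt}+\epsilon$.*

In particular, the condition $\mathrm{opt}\le\alpha$ holds when the labels come from a target class $K$ whose worst case approximation error over all distributions, as considered in [2], is at most $\alpha$.

**Definition 2** *Points $x_1,\dots,x_d$ are $\gamma$-shattered by $F$ if there is an $r\in\mathbb R^d$ such that, for each $s\in\{-1,1\}^d$, some $f_s\in F$ has $s_i(f_s(x_i)-r_i)\ge\gamma$ for all $i$. The* **fat-shattering function** *$\mathrm{fat}_F(\gamma)$ is the supremum of such $d$.*

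A linear space of dimension $d$ has $\mathrm{fat}_F\le d$. The next theorem combines Dudley's entropy integral with the entropy bound of Mendelson and Vershynin [14]. In it, and in (1), the $\sigma_j$ are independent uniform signs.

**Theorem 3** *If $G\subset[-1,1]^s$ and $0\le\beta\le1$, then*
$$\mathbf E\sup_{u\in G}\sum_{j=1}^s\sigma_ju_j\le C\beta s+C\sqrt s\int_\beta^1\sqrt{\mathrm{fat}_G(cv)\log(2/v)}\,dv .$$

**Theorem 4 ([17] for $p=1$; [6] for $1<p<2$)** *Let $1\le p<2$, and let $V\subset\mathbb R^N$ be a subspace of dimension $d$. There is a $\lambda\in[0,\infty)^N$ with at most $C_pd$ nonzero entries such that*
$$\tfrac12P|h|^p\le P(\lambda|h|^p)\le\tfrac32P|h|^p\qquad\text{for all }h\in V .$$

We need two more standard facts. The contraction inequality [13] states that if $|a_j(f)-a_j(f')|\le|b_j(f)-b_j(f')|$ for all $j,f,f'$, then for any function $R$,
$$\mathbf E\sup_f\Big(R(f)+\sum_j\sigma_ja_j(f)\Big)\le\mathbf E\sup_f\Big(R(f)+\sum_j\sigma_jb_j(f)\Big).\tag1$$
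The Mecke formula [10] states that a Poisson process $\Pi$ with finite intensity $\mu$ satisfies, whenever the sums are absolutely integrable,
$$\mathbf E\sum_{\xi\in\Pi}G(\xi,\Pi)=\int\mathbf E\,G(\xi,\Pi+\xi)\,d\mu(\xi).\tag2$$

## 3 Results

**Theorem 5** *Let $F$ be a convex class of $[0,1]$-valued functions, and let $0<8\epsilon\le\alpha\le1$.*

a. *For all $\gamma\in[8\epsilon,\alpha]$,*
$$m_F(\alpha,\epsilon)\ge\frac{\gamma^2\,\mathrm{fat}_F(\gamma)}{96\,\epsilon^2}.$$

b. *Even if learners are required to be non-adaptive,*
$$m_F(\alpha,\epsilon)\le\frac{C\log(\alpha/\epsilon)}{\epsilon^2}\left(\int_{c\epsilon}^{\alpha}\sqrt{\mathrm{fat}_F(\gamma)\log\frac{2\alpha}\gamma}\;d\gamma\right)^2+C\sum_{j\ge0}\mathrm{fat}_F(c2^j\alpha).$$

To compare the two parts, write $\Gamma(a)=\sup_{a\le\gamma\le\alpha}\gamma^2\mathrm{fat}_F(\gamma)$. Since $\mathrm{fat}_F$ vanishes above $1/2$, the theorem gives
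$$\frac{\Gamma(8\epsilon)}{96\,\epsilon^2}\le m_F(\alpha,\epsilon)\le C\Big(\log^4\frac\alpha\epsilon+\log\frac1\alpha\Big)\frac{\Gamma(c\epsilon)}{\epsilon^2}.$$

For linear classes we obtain the exact order. Here the labels need not be bounded, and the learner needs no information about the approximation error.

**Theorem 6** *Let $F$ be a linear space of dimension $d$, and let $1\le p<2$ and $0<\epsilon<1$. For every pool there is a non-adaptive learner with*
$$\mathbf E\,\mathbf{er}_p(\hat f)\le(1+\epsilon)\,\mathrm{opt}_p\qquad\text{for all }y\in\mathbb R^N,$$
*whose expected number of labels is at most*

a. *$Cd/\epsilon^2$, if $p=1$;*

b. *$C_pd/\epsilon$, if $1<p<2$.*

By Markov's inequality, the same orders hold with a fixed budget of labels and success probability $0.99$. They match the lower bounds in [4, 15, 16].

We begin with Theorem 5(a), which is a standard testing argument of the kind used in [3].

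**Proof (of Theorem 5(a))** Let $x_1,\dots,x_d$ be $\gamma$-shattered, with levels $r$. For $a\in\mathbb R^d$ and $s$ its sign vector, $a\cdot f_s\ge a\cdot r+\gamma\sum_i|a_i|$. By separation, the restriction of $F$ to these points contains $r+[-\gamma,\gamma]^d$.

Let the pool contain $N/d$ copies of each point, and put $\beta=4\epsilon/\gamma\le1/2$. Choose $s\in\{-1,1\}^d$ uniformly. Label each copy of $x_i$ independently, with $r_i+s_i\gamma$ with probability $(1+\beta)/2$, and with $r_i-s_i\gamma$ otherwise. Then $\mathrm{opt}\le\gamma\le\alpha$ always, and $\mathbf E\,\mathrm{opt}\le\gamma(1-\beta)$.

Consider a learner that requests at most $m=d/(6\beta^2)$ labels in expectation. Truncate $(\hat f-r_i)/\gamma$ to $[-1,1]$, and let $u_i$ be its average over the copies of $x_i$. Given $s$, the unrequested labels are independent of what the learner has seen, so
$$\mathbf E\,\mathbf{er}(\hat f)\ge\gamma-\frac{\beta\gamma}d\sum_i\mathbf E\,s_iu_i-\frac{2\gamma m}N .$$
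The laws of one label under the two values of $s_i$ have Kullback–Leibler divergence at most $3\beta^2$ nats. If $m_i$ is the expected number of requests at $x_i$, the chain rule and Pinsker's inequality give $\mathbf E\,s_iu_i\le(3\beta^2m_i/2)^{1/2}$. The average of these bounds over $i$ is at most $1/2$.

The expected excess error is therefore at least $2\epsilon-2\gamma m/N$, which exceeds $\epsilon$ for large $N$. Finally, $m=d\gamma^2/(96\epsilon^2)$. □

For the upper bounds, fix a pool and let
$$W=\{w\in\mathbb R^N:\ Pw=1,\ w_i\ge1/2\text{ for all }i\}.$$
Given $w\in W$ and $m>0$, let $\Pi$ be the Poisson process on $\{1,\dots,N\}\times\{-1,1\}$ with intensity $mw_i/(2N)$ at $(i,\sigma)$. It has $m$ points on average. Given their locations, the signs are independent and uniform.

For a centre $g\in F$ and a vector of caps $\rho\in(0,\infty)^N$, define
$$\phi_i(f)=\rho_i\arctan\frac{f_i-g_i}{\rho_i},\qquad S(f)=\sum_{(i,\sigma)\in\Pi}\frac{\sigma\,\phi_i(f)}{mw_i}.$$
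Note that $\phi_i$ is a strictly increasing, $1$-Lipschitz function of $f_i$, and that $|\phi_i|\le\pi\rho_i/2$.

**Definition 7** *A vector $w\in W$ is an* **$(m,\eta,\alpha)$-design** *for $F$ if, for all $g\in F$ and all $\rho\in(0,\infty)^N$,*
$$\mathbf E\sup_{f\in F}\big(S(f)-\eta\|f-g\|\big)\le\eta\,(\alpha+\|\rho\|).$$

The left side is an offset Rademacher average, in the spirit of [12]. In the application, $\rho$ is the magnitude of the unknown residual $y-g$. It is therefore essential that $w$ does not depend on $\rho$, and that only the $1$-norm of $\rho$ appears on the right. The next lemma is the main step of the paper.

**Lemma 8** *Let $0<\eta<1$.*

a. *If $F$ is convex, $\alpha>0$, and*
$$m>\frac{C\log(2/\eta)}{\eta^2}\left(\int_{c\eta}^1\sqrt{\mathrm{fat}_F(\alpha v)\log(2/v)}\,dv\right)^2,$$
*then $F$ has an $(m,\eta,\alpha)$-design.*

b. *If $F$ is a linear space of dimension $d$ and $m>Cd/\eta^2$, then $F$ has an $(m,\eta,0)$-design.*

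The following two lemmas turn designs into learners. They are proved in the appendix, as is Theorem 6(b).

**Lemma 9** *Suppose that $F$ has an $(m,\eta,\alpha)$-design, and that either $\alpha>0$ or $F$ is linear. There is a learner that takes any $g\in F$, requests at most $m/2$ labels in expectation at positions independent of $g$ and $y$, and satisfies*
$$\mathbf E\,\mathbf{er}(\hat f)\le\mathrm{opt}+24\eta\,(\alpha+\mathbf{er}(g)).$$

**Lemma 10** *If $F$ is a linear space of dimension $d\ge1$ and $1\le p<2$, there is a non-adaptive learner that requests at most $C_pd$ labels and outputs $g\in F$ with $\mathbf E\,\mathbf{er}_p(g)^p\le26\,\mathrm{opt}_p^p$.*

**Proof (of Theorem 5(b))** Put $\alpha_j=2^j\alpha$, and start from any $g\in F$, so that $\mathbf{er}(g)\le1$. For $j=\lceil\log(1/\alpha)\rceil,\dots,1,0$ in turn, apply Lemmas 8(a) and 9 with parameters $\alpha_j$ and $\eta=1/96$. Each stage uses a fresh sample and takes the previous output as its centre.

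Stage $j$ costs $C\,\mathrm{fat}_F(c\alpha_j)$ labels, plus an arbitrarily small amount. Its expected error $e_j$ satisfies $e_j\le\mathrm{opt}+(\alpha_j+e_{j+1})/4$. By induction, $e_j\le2\,\mathrm{opt}+\alpha_j$, so $e_0\le3\alpha$.

Apply the lemmas once more, with parameters $\alpha$ and $\eta=\epsilon/(96\alpha)$. The expected excess error is at most $24\eta\cdot4\alpha=\epsilon$. Substituting $\gamma=\alpha v$ in Lemma 8(a) gives the stated cost. All the requests can be made in advance. □

**Proof (of Theorem 6(a))** Take $g$ from Lemma 10, and apply Lemmas 8(b) and 9 with $\eta=\epsilon/624$. □

**Proof (of Lemma 8)** In case (b) it is enough to find an $(m,\eta,1)$-design. Indeed, multiplying $g$ and $\rho$ by $t>0$ multiplies the left side in Definition 7 by $t$, and we may let $t\to\infty$. So assume $\alpha>0$ in both cases.

*Step 1: a fixed point.* For a finite set $F'\subset F$ and a pair $z=(g,\rho)$, put
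$$\Psi_z(w)=\mathbf E\max_{f\in F'}\big(S(f)-\eta\|f-g\|\big)-\eta\|\rho\| .$$
This is continuous on the compact set $W$, and it increases with $F'$. By compactness and monotone convergence, it suffices to prove the following. For every finite $F'$, every finite set $Z$ of pairs and every $\tau>0$, there is a $w\in W$ with
$$\max_{z\in Z}\Psi_z(w)\le\eta\alpha+\tau.\tag3$$

Given $w\in W$ and a distribution $Q$ on $Z$, choose three objects independently: a pair $z=(g,\rho)$ from $Q$, the process $\Pi$, and a uniform vector $\omega\in[0,\tau]^{F'}$. Let $f=f(z,\omega,\Pi)$ be the almost surely unique maximizer over $F'$ of
$$S(f)-\eta\|f-g\|+\omega_f .$$
Put
$$a_i=\alpha+\mathbf E\rho_i+\mathbf E|f_i-g_i|,\qquad A=Pa.$$
Because $\omega$ has a density, $a$ is a continuous function of $(w,Q)$.

Send $(w,Q)$ to the set of pairs $(w',Q')$ in which $w'=(1+a/A)/2$ and $Q'$ is supported on the maximizers of $z\mapsto\Psi_z(w)$. This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we use from now on.

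Put $B=2A$ and $b_i=Bw_i$. Then $Pb=B$ and
$$b_i\ge\alpha+\mathbf E\rho_i+\mathbf E|f_i-g_i|.\tag4$$
With $J=\mathbf E\,S(f)$, the fixed point property of $Q$ gives
$$\max_z\Psi_z(w)\le J-\eta(A-\alpha)+\tau.$$
So (3) will follow from
$$J/B\le\eta/2.\tag5$$

*Step 2: the effect of one point.* Let $f^{i,\pm}=f(z,\omega,\Pi+(i,\pm1))$, and write $f_i^\pm$ for its $i$th coordinate. Adding a positive multiple of $\phi_i$ to an objective cannot decrease the value of $\phi_i$ at the maximizer. Hence
$$f_i^-\le f_i\le f_i^+.$$
Put $\Delta_i=\phi_i(f^{i,+})-\phi_i(f^{i,-})$. The properties of $\phi_i$ and formula (2) give
$$0\le\Delta_i\le\min\{f_i^+-f_i^-,\ 4\rho_i\},\qquad J=\frac1{2N}\sum_i\mathbf E\Delta_i.\tag6$$

*Step 3: proof of (5) in case (a).* Write $\Pi=\Pi_1+\dots+\Pi_L$ as a sum of $L$ independent, identically distributed Poisson processes. By convexity,
$$H(\Pi_1)=\mathbf E[f\mid\Pi_1]$$
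belongs to $F$. Let $\chi_i(u)$ be the truncation of $(u-\mathbf Eg_i)/(12b_i)$ to $[-1,1]$, and define
$$T=\sum_{(i,\sigma)\in\Pi_1}\sigma\,\chi_i\big(H_i(\Pi_1)\big).$$
We bound $\mathbf ET$ from both sides.

Condition on the locations of the points of $\Pi_1$. Let $G$ be the set of vectors obtained by applying the maps $\chi_i$ to members of $F$ at those locations. Since $b_i\ge\alpha$, we have $\mathrm{fat}_G(v)\le\mathrm{fat}_F(\alpha v)$. The expected number of points is $m/L$, so Theorem 3 and Jensen's inequality give
$$\frac Lm\,\mathbf ET\le C\beta+C\sqrt{\frac Lm}\int_\beta^1\sqrt{\mathrm{fat}_F(c\alpha v)\log(2/v)}\,dv.\tag7$$

For the lower bound, put $H_i^\pm=\mathbf E[f_i^\pm\mid\Pi_1]$. By (2),
$$\mathbf ET=\sum_i\frac{mw_i}{2LN}\,\mathbf E\big[\chi_i(H_i^+)-\chi_i(H_i^-)\big].$$
We have $H_i^-\le H_i\le H_i^+$, so each difference is nonnegative. Since $z$ is independent of $\Pi_1$, (4) and (6) give
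$$\mathbf E[\Delta_i\mid\Pi_1]\le\min\{H_i^+-H_i^-,\ 4b_i\}.$$
Let $D_i$ be the set of values of $\Pi_1$ for which $|H_i-\mathbf Eg_i|>8b_i$. As $H_i-\mathbf Eg_i=\mathbf E[f_i-g_i\mid\Pi_1]$, inequality (4) shows that $D_i$ has probability at most $1/8$. Outside $D_i$, the point $H_i$ is at distance at least $4b_i$ from the region where $\chi_i$ is truncated, so
$$\chi_i(H_i^+)-\chi_i(H_i^-)\ge\frac{\mathbf E[\Delta_i\mid\Pi_1]}{12b_i}.$$

It remains to check that $\Delta_i$ cannot be concentrated on $D_i$. By symmetry,
$$q_i:=\Pr(\Pi_1\in D_i\mid\Pi)=\mathbf E\Big[\frac1L\sum_{l=1}^L1_{D_i}(\Pi_l)\ \Big|\ \Pi\Big].$$
Jensen's inequality gives $\mathbf E\,7^{Lq_i}\le(7/4)^L$, and so
$$\Pr(q_i\ge1/2)\le(\sqrt7/4)^L\le(2/3)^L.$$
Now $\Delta_i$ is a function of $(z,\omega,\Pi)$ that is at most $4\rho_i$, and $\rho$ is independent of $\Pi$. Therefore
$$\mathbf E\big[\Delta_i1_{\Pi_1\notin D_i}\big]=\mathbf E[\Delta_i(1-q_i)]\ge\tfrac12\big(\mathbf E\Delta_i-4b_i(2/3)^L\big).$$
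Summing over $i$, and using $w_i/b_i=1/B$, we obtain
$$\frac Lm\,\mathbf ET\ge\frac1{24}\Big(\frac JB-2(2/3)^L\Big).\tag8$$
Choose $L=\lceil C\log(2/\eta)\rceil$ and $\beta=c\eta$. After a change of variable in the integral, (7), (8) and the assumption on $m$ give (5).

*Step 4: proof of (5) in case (b).* We now combine independent copies of $f-g$. Let $\theta_0>0$ be the minimum of $b_i/\rho_i$ over all $i$ and all pairs in $Z$. Take a Poisson process of **members**
$$(\theta^j,z^j,\omega^j,\Pi^j),$$
whose intensity is the product of $d\theta/\theta^2$ on $\{|\theta|\ge\theta_0\}$ with the law of $(z,\omega,\Pi)$. This intensity is finite. With $f^j=f(z^j,\omega^j,\Pi^j)$, linearity gives
$$H=\sum_j\theta^j(f^j-g^j)\in F.$$

Say that a member **claims** the index $i$ if $b_i\le|\theta|\rho_i\le2b_i$, and that it **owns** $i$ if it is the only member to claim $i$. For fixed $\rho$, the values of $\theta$ that claim $i$ have measure
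$$2\int_{b_i/\rho_i}^{2b_i/\rho_i}\frac{d\theta}{\theta^2}=\frac{\rho_i}{b_i}.\tag9$$
Define
$$T=\sum_j\ \sum_{\substack{(i,\sigma)\in\Pi^j\\ j\text{ owns }i}}\mathrm{sgn}(\theta^j)\,\sigma\,\arctan\frac{H_i}{b_i}.$$
Ownership does not depend on the processes $\Pi^j$, and each index has at most one owner. So the expected number of terms is at most $m$. Given the $\theta^j$, $z^j$, $\omega^j$ and all the locations, the signs in this sum are independent and uniform. Since $H\in F$, Theorem 3 with $\beta=0$ gives
$$\mathbf ET\le C\sqrt{dm}.\tag{10}$$

For the lower bound, apply (2) first to the process of members, and then to the process $\Pi$ of the added member. Let $E_i$ be the event that no original member claims $i$, and put $h_i^\pm=f_i^\pm-g_i$. Then
$$\mathbf ET=\sum_i\frac{mw_i}{2N}\,\mathbf E\left[1_{E_i}\int\mathrm{sgn}(\theta)\Big(\arctan\frac{H_i+\theta h_i^+}{b_i}-\arctan\frac{H_i+\theta h_i^-}{b_i}\Big)\frac{d\theta}{\theta^2}\right].$$
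The integral is over the values of $\theta$ that claim $i$. The triple $(\rho_i,h_i^+,h_i^-)$ belongs to the added member, and so it is independent of $(H_i,1_{E_i})$.

For real $s,u$ and $1\le\kappa\le2$,
$$\frac{d}{du}\arctan(s+\kappa u)\ge\frac{\kappa}{2(1+s^2)(1+\kappa^2u^2)}\ge\frac1{4(1+s^2)}\,\frac d{du}\arctan u .$$
Take $s=\mathrm{sgn}(\theta)H_i/b_i$ and $\kappa=|\theta|\rho_i/b_i$, and integrate from $h_i^-/\rho_i$ to $h_i^+/\rho_i$. The signed difference of arctangents above is then at least $\Delta_i/(4\rho_i(1+s^2))$. By (9), the factor $\rho_i$ cancels, and
$$\mathbf ET\ge\sum_i\frac{mw_i}{2N}\cdot\frac{\mathbf E\Delta_i}{4b_i}\cdot\mathbf E\frac{1_{E_i}}{1+(H_i/b_i)^2}.\tag{11}$$

We show that the last factor is at least $1/12$. The number of members that claim $i$ is Poisson with mean $\mathbf E\rho_i/b_i\le1$, so $\Pr(E_i)\ge1/e$. Given $E_i$, the members form a Poisson process whose intensity is a restriction of the original one, and is still symmetric in $\theta$.

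We have $\int_{\mathbb R}(1-\cos\theta u)\,\theta^{-2}d\theta=\pi|u|$. The formula for the characteristic function of a Poisson sum, together with (4), therefore gives
$$\mathbf E\big[\cos(tH_i/b_i)\mid E_i\big]\ge\exp\big(-\pi t\,\mathbf E|f_i-g_i|/b_i\big)\ge e^{-\pi t}\qquad(t\ge0).$$
Since $(1+s^2)^{-1}=\int_0^\infty e^{-t}\cos(ts)\,dt$, the last factor in (11) is at least $1/(e(1+\pi))>1/12$.

It follows from (6) and (11) that $\mathbf ET\ge mJ/(48B)$. Comparing with (10), we get $J/B\le C\sqrt{d/m}$, which gives (5). □

## 4 Example

Let $X=[0,1]^n$, and let $F=\mathrm{Lip}_k(X,M)$ be the class studied in [2]. It consists of the $[0,1]$-valued functions whose derivatives of order $k-1$ are $M$-Lipschitz, and it is convex.

For small $\gamma$, $\mathrm{fat}_F(\gamma)$ has order $\gamma^{-n/k}$. The lower bound comes from disjoint bump functions, as in [2], and the upper bound is the classical entropy estimate of Kolmogorov and Tikhomirov. Substituting into Theorem 5 gives the following.

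**Corollary 11** *There are positive constants $\alpha_0,c_1,c_2$, depending only on $n,k,M$, such that the following hold for $0<8\epsilon\le\alpha\le\alpha_0$.*

a. *If $k>n/2$, then*
$$c_1\frac{\alpha^{2-n/k}}{\epsilon^2}\le m_F(\alpha,\epsilon)\le c_2\frac{\alpha^{2-n/k}}{\epsilon^2}\log\frac\alpha\epsilon .$$

b. *If $k<n/2$, then*
$$c_1\epsilon^{-n/k}\le m_F(\alpha,\epsilon)\le c_2\,\epsilon^{-n/k}\log^2\frac\alpha\epsilon .$$

Thus a small approximation error reduces the number of labels polynomially for smooth classes, but at most logarithmically for rough ones.

The freedom to choose the points matters. Take two points shattered at a fixed scale, and give one of them a fraction of order $\alpha$ of the pool. Label its copies as in the proof of Theorem 5(a), and label the other point without noise. The same argument shows that a learner shown labels at uniformly random positions needs $\Omega(\alpha/\epsilon^2)$ of them. When $k>n$, this exceeds the bound in (a) by a power of $1/\alpha$, apart from the logarithm.

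## 5 Conclusions

For a convex class, a learner that chooses its examples pays, up to logarithms, only for the complexity of the class at scales between the desired accuracy and the approximation error. For linear classes we have found the exact order of the number of labels for every $1\le p<2$.

The bounds do not depend on the size of the pool, which may therefore be a large unlabelled sample from an unknown distribution. Our lower bound ranges over all labellings with approximation error at most $\alpha$. A particular target class $K$ may be easier, for the reasons discussed in [2].

Three questions remain.

1. Can the factor $\log(2/\eta)$ in Lemma 8(a) be removed? Step 4 avoids it, but the sum used there need not stay in a bounded convex class.
2. Can the designs be found in polynomial time, at least for linear classes?
3. What replaces the fat-shattering function in Theorem 5 when the error is measured in $L_p$ with $p>1$?

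## Appendix

### Proof of Lemma 9

Define
$$\ell_i(f)=|f_i-y_i|-|f_i-g_i|-|g_i-y_i|,$$
so that
$$\mathbf{er}(f)=\mathbf{er}(g)+\|f-g\|+P\ell(f).$$
Subtracting the loss of a reference function is a device from [4, 16]. We also subtract $|f_i-g_i|$, whose mean the learner can compute without labels. This makes $\ell_i$ bounded.

As a function of $f_i$, $\ell_i$ is $2$-Lipschitz, and it is constant on each side of the interval between $g_i$ and $y_i$. Take any $\rho$ with $\rho_i>|y_i-g_i|$ for all $i$. On that interval $\phi_i$ has derivative at least $1/2$, so
$$|\ell_i(f)-\ell_i(f')|\le4|\phi_i(f)-\phi_i(f')|.\tag{12}$$

Let $w$ be the design. The learner requests the labels at the points of a Poisson process with intensity $mw_i/(2N)$ at $i$. Let $\nu u$ be the sum of $2u_i/(mw_i)$ over these points, so that $\mathbf E\,\nu u=Pu$. The learner outputs an $\hat f\in F$ that minimizes
$$(1+8\eta)\|f-g\|+\nu\ell(f)$$
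to within $\eta\alpha$. If $F$ is linear, the minimum is attained because $\ell$ is bounded. For every $f\in F$, it follows that
$$\mathbf E\,\mathbf{er}(\hat f)\le\mathbf{er}(f)+8\eta\|f-g\|+\eta\alpha+\mathbf E\sup_{f'\in F}\big((P-\nu)\ell(f')-8\eta\|f'-g\|\big).$$

By Jensen's inequality, the last term does not decrease when $P-\nu$ is replaced by $\nu'-\nu$, where $\nu'$ is an independent copy of $\nu$. The two samples, marked with signs $+1$ and $-1$, form the process $\Pi$. By (1), (12) and Definition 7, the last term is at most
$$8\,\mathbf E\sup_{f'}\big(S(f')-\eta\|f'-g\|\big)\le8\eta(\alpha+\|\rho\|).$$
Let $\|\rho\|$ decrease to $\mathbf{er}(g)$, use $\|f-g\|\le\mathbf{er}(f)+\mathbf{er}(g)$, and let $\mathbf{er}(f)$ decrease to $\mathrm{opt}\le\mathbf{er}(g)$. □

### Proof of Lemma 10

Let $\Lambda$ be the set of $\lambda\in[0,\infty)^N$ that have at most $C_p(d+3)$ nonzero entries and satisfy $P\lambda\le3$ and
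$$P(\lambda|h|^p)\ge\tfrac13P|h|^p\qquad\text{for all }h\in F.$$
This set is compact. We claim that its convex hull contains the constant vector $1$.

If not, there is a $v\in\mathbb R^N$ with $P(\lambda v)>Pv$ for all $\lambda\in\Lambda$. Let $v_+$ and $v_-$ be the positive and negative parts of $v$. Apply Theorem 4 to the span of $F$, $1$, $v_+^{1/p}$ and $v_-^{1/p}$. Rescale the resulting weights on $\{v>0\}$ and on $\{v<0\}$ so that $P(\lambda v_\pm)=Pv_\pm$. The two scale factors lie in $[2/3,2]$, so the new vector is in $\Lambda$. It has $P(\lambda v)=Pv$, a contradiction.

Hence there is a random $\lambda\in\Lambda$ with $\mathbf E\lambda=1$. Request the labels on its support, and let $g$ minimize $P(\lambda|g-y|^p)$ over $F$. If $f^*$ attains $\mathrm{opt}_p$, then
$$\|g-f^*\|_p^p\le3P(\lambda|g-f^*|^p)\le3\cdot2^p\,P(\lambda|f^*-y|^p).$$
The right side has expectation at most $12\,\mathrm{opt}_p^p$. The lemma follows from $\mathbf{er}_p(g)^p\le2(\mathrm{opt}_p^p+\|g-f^*\|_p^p)$. □

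### Proof of Theorem 6(b)

We use the estimator of Lemma 9 with Lewis's density in place of a design. As in [15], uniform convexity lets us improve the estimate in stages.

Let $q=p/(p-1)>2$. We may take $d\ge1$ to be the dimension of $F$ on the pool. By Lewis's theorem [11], there is a $w\ge0$ with $Pw=1$ and the following properties:

- All members of $F$ vanish where $w=0$.
- The space of functions $\tilde h=h/w^{1/p}$, for $h\in F$, has an orthonormal basis $\psi_1,\dots,\psi_d$ in $L_2(wP)$ with $\sum_l\psi_l^2=d$ wherever $w>0$.

Write $\mathbf E_i$ for expectation under $wP$. The kernel $\mathcal K(i,j)=\sum_l\psi_l(i)\psi_l(j)$ satisfies $|\mathcal K|\le d$ and $\mathbf E_i\,\mathcal K(i,j)^2=d$.

*One stage.* Fix $g\in F$ and put $r=y-g$. Draw $m\ge d$ independent indices $I_s$ from $wP$, and independent uniform signs $\sigma_s$. With $\tilde r=r/w^{1/p}$, define
$$G(j)=\frac1m\sum_s\sigma_s|\tilde r(I_s)|^{p-1}\mathcal K(I_s,j),\qquad U=\big(\mathbf E_j|G(j)|^q\big)^{1/q}.$$
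For $h\in F$, the reproducing property of $\mathcal K$ and Hölder's inequality give
$$\frac1m\sum_s\sigma_s|\tilde r(I_s)|^{p-1}\tilde h(I_s)=\mathbf E_j\,G(j)\tilde h(j)\le U\|h\|_p.\tag{13}$$
Apply Rosenthal's inequality, and then Jensen's inequality for the probability density $\mathcal K(\cdot,j)^2/d$. This gives
$$\mathbf E|G(j)|^q\le C_p\Big(\big(\tfrac dm\big)^{q/2}+\big(\tfrac dm\big)^{q-1}\Big)\,\mathbf E_i\frac{|\tilde r(i)|^p\,\mathcal K(i,j)^2}d .$$
Averaging over $j$, we obtain $\mathbf EU^q\le C_p(d/m)^{q/2}\|r\|_p^p$.

Now let $\ell_i(h)=|h_i-r_i|^p-|h_i|^p-|r_i|^p$, which is $4|r_i|^{p-1}$-Lipschitz in $h_i$. Given $\tau>0$, the learner outputs $\hat f=g+\hat h$, where $\hat h\in F$ minimizes
$$(1+\tau)\|h\|_p^p+\frac1m\sum_s\frac{\ell_{I_s}(h)}{w_{I_s}} .$$
Let $f^*$ attain $\mathrm{opt}_p$. As in the proof of Lemma 9, symmetrization, (1) and (13) give
$$\begin{aligned}\mathbf E\,\mathbf{er}_p(\hat f)^p&\le\mathrm{opt}_p^p+\tau\|f^*-g\|_p^p+\mathbf E\sup_{t\ge0}\,(8Ut-\tau t^p)\\&\le\mathrm{opt}_p^p+\tau\|f^*-g\|_p^p+C_p\tau^{1-q}(d/m)^{q/2}\,\mathbf{er}_p(g)^p.\end{aligned}\tag{14}$$

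*Iteration.* Start from the output of Lemma 10. If $\mathrm{opt}_p=0$, this output equals $y$, and by (14) so do all later ones. Otherwise, by homogeneity, we may assume in the analysis that $\mathrm{opt}_p=1$.

We use the uniform convexity inequality of [1],
$$\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2 .$$
Taking $u=(g+f^*)/2-y$ and $v=(g-f^*)/2$ gives
$$(p-1)\|g-f^*\|_p^2\le2\big(\mathbf{er}_p(g)^2-1\big).$$
Writing $\zeta(g)=\mathbf{er}_p(g)^p-1$, we deduce that
$$\|g-f^*\|_p^p\le C_p\big(\zeta(g)^{p/2}+\zeta(g)\big).$$

Suppose that the current centre has $\mathbf E\,\zeta(g)\le a\le25$. By Jensen's inequality, $\mathbf E\|g-f^*\|_p^p\le C_pa^{p/2}$. Run one stage on a fresh sample, with $\tau=c_pa^{1-p/2}$ and $m=\lceil C_p'd/a\rceil$. Since $(1-p/2)(1-q)+q/2=1$, inequality (14) gives $\mathbf E\,\zeta(\hat f)\le a/2$, provided that $c_p$ is chosen small and then $C_p'$ large.

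Lemma 10 lets us begin with $a=25$, and we halve $a$ until $a\le\epsilon$. The numbers of labels form a geometric series with sum at most $C_pd/\epsilon$, and all the indices can be drawn in advance. Finally, $\mathbf E\,\mathbf{er}_p(\hat f)\le(1+\epsilon)^{1/p}\le1+\epsilon$. □
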